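\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PSD}{\mathbb{S}_+^m}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\erfi}{erfi}

\title{\textbf{Universal Discretization for Adaptive Online Learning}}
\author{Claude}
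\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp regret bounds for Online Linear Optimization are often found in continuous time, then carried to discrete time by an argument built for the potential function at hand. We prove that the second step is always possible, and we determine its price. Let $R(u,V)$ be any regret bound achievable in continuous time, depending on the comparator $u$ and, continuously and monotonically, on the gradient variance $V$. Then a discrete time algorithm achieves $R(u,V_T)$ plus a small additive term, without knowing the horizon.
\begin{itemize}
\item In Euclidean space of any dimension, with gradients bounded by $G$ and comparators in the unit ball, the additive term is $O(G\log\log(V_T/G^2))$.
\item This order is optimal, already in dimension one.
\item For unbounded comparators, other norms and matrix-valued variance, one explicit update gives an additive term that depends on the gradients only through $\sqrt{\log\det(I+V_T/2G^2)}$.
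\end{itemize}
Up to these terms, a regret bound is therefore achievable if and only if it satisfies an inequality for Brownian integrals. Our discretization is an infimal convolution of the continuous time potential with a fixed kernel, and it needs no smoothness of the potential.
\end{abstract}

\section{Introduction}

We consider \emph{Online Linear Optimization} (OLO) on a closed convex set $\X\subseteq\R^d$, possibly the whole space. A Lipschitz constant $G$ is known until Section~\ref{sec:lipschitz}. Round $t$ has three steps.
\begin{enumerate}
\item The learner picks $x_t\in\X$.
\item An adversary sees $x_t$ and picks a gradient $g_t$ with $\norm{g_t}\le G$.
\item The learner pays $\inner{g_t}{x_t}$.
\end{enumerate}
Much of adaptive online learning concerns guarantees of the form
\begin{equation}\label{eq:goal}
\reg_T(u):=\sum_{t=1}^T\inner{g_t}{x_t-u}\le R(u,V_T)\qquad\text{for all }T\text{ and }u,
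\end{equation}
where the \emph{gradient variance} $V_T$ is $\sum_t\norm{g_t}^2$ or $\sum_tg_tg_t^\top$. Examples include \textsc{AdaGrad} \cite{DHS} and the parameter-free algorithms of \cite{CO,MK,JC}. The basic question is which functions $R$ can be achieved.

This question is easier in \emph{continuous time} (CT), where It\^o's formula turns it into a differential inequality. The CT solution must then be converted to \emph{discrete time} (DT), and the known conversions have limited scope.
\begin{itemize}
\item Harvey, Liaw, Perkins and Randhawa \cite{HLPR} use discrete derivatives. This charges each round the largest possible variance, so gradient adaptivity is lost.
\item Zhang, Yang, Cutkosky and Paschalidis \cite{ZYCP} keep gradient adaptivity through a change of variables, verified for one potential. The CT leading constant $\sqrt2$ becomes $\sqrt{4\alpha}$ with $\alpha>1/2$. They point to applying their technique to other problems as the next step.
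\item Zhang and Ramdas \cite{ZR} treat all convex Lipschitz targets with an additive loss of $O(\log T)$, on an interval and with a fixed horizon. They identify discretization as the bottleneck of the CT approach.
\end{itemize}
The standard general tools do not settle the matter. Taylor expansion needs control of third derivatives. A Skorokhod embedding has a clock that misses $V_T$ by about $G\sqrt{V_T}$, and $R$ may be very sensitive to such a change. This paper answers two questions.
\begin{center}
\textbf{Can every CT regret bound $R(u,V)$ be discretized? If so, what is the price?}
\end{center}

\subsection{Contribution}

\paragraph{Quantitative side} Let $R$ be achievable in CT, and continuous and nondecreasing in $V$. For $V_T=\sum_t\norm{g_t}_2^2$ and comparators in the unit ball, we obtain in DT
\begin{equation*}
\reg_T(u)\le R(u,V_T)+C\,G\log\log(V_T/G^2+e^e).
\end{equation*}
The constant $C$ depends on neither $R$ nor $d$ (Theorem~\ref{thm:upper}). Neither $R$ nor its argument is inflated. The iterated logarithm is necessary (Theorem~\ref{thm:lower}).

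Theorem~\ref{thm:main} covers unbounded comparators, general norms and matrix variance. Its additive term is a parameter-free regret bound for a game whose total variance is only $4G^2\log\det(I+V_T/2G^2)$. Sharp DT bounds now follow from short CT calculations. For instance, we get the leading constant $\sqrt2$ in the problem of \cite{ZYCP}, and the optimal leading term $1.3069\ldots\sqrt{V_T}$ on the Euclidean ball of any dimension.

\paragraph{Technical side} The CT potential receives only part of each gradient, and its clock lags behind $V_t$. A fixed DT potential, the \emph{kernel}, receives the rest. Diverting a fraction $\kappa$ of a unit gradient saves the CT potential about $2\kappa$ in variance, and costs the kernel only $\kappa^2$. This surplus pays for the discreteness of the game. The optimal price needs a second idea: every CT bound survives a slight slowing of its clock, at a cost governed by the entropy of the scale at which the adversary stops.

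\subsection{Notation}

The Euclidean or Frobenius norm is $\norm{\cdot}_2$. The cone $\PSD$ of positive semidefinite matrices carries the order $\preceq$. We write $\sigma_\X(z)=\sup_{x\in\X}\inner{x}{z}$, $a\vee b=\max\{a,b\}$ and $\LL(x)=\log\log(x+e^e)$. For a function $\Theta(q,Z)$, the derivatives in its two arguments are $\partial_1\Theta$ and $\nabla_2\Theta$, and $\nabla^2\Theta[(a,k)]$ is its second derivative in the direction $(a,k)$. The variable $N$ is standard normal. The letter $C$ denotes absolute constants, and lsc means lower semicontinuous.

\section{Related work}

\paragraph{Continuous time approach} CT methods for regret minimization are developed in \cite{Freund,ABFW,DK,KKW,HLPR,HLP,ZCP}, among others. Their discretizations mostly use Taylor expansion or discrete derivatives. A recent gradient adaptive example is the analysis of NormalHedge by Freund et al.\ \cite{FHPQW}, which uses self-concordance and multiplies the CT clock by a constant. Their variance depends on the learner's own weights, so their bound is not of the form (\ref{eq:goal}). The closest works to ours are \cite{ZYCP,ZR}. Their updates are cheaper than ours, which solves a minimization problem in each round.

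\paragraph{Characterizing achievable bounds} Cover \cite{Cover} characterized the achievable guarantees for binary prediction with a fixed horizon. In general, achievability is equivalent to an inequality over all DT martingales, and potentials can be built as Burkholder functions \cite{FRS15,RS,FRS18}. Lemma~\ref{lem:potential} is the CT version of that construction. We show that it suffices to check Brownian integrals, up to a small additive term.

\paragraph{Borrowed tools} Infimal convolution and touching by test functions come from the theory of viscosity solutions \cite{CIL}. Our kernel mixes the $\cosh$ potential of Pinelis \cite{Pinelis} over learning rates, with an improper prior as in Squint \cite{KvE}. It is a relative of the $\erfi$ potential of \cite{HLPR,ZCP}. We verify the one step bound through concavity along a parabola, as in \cite{ZYCP}, and use the loss-regret duality of \cite{MO}.

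\section{Warm up: Regret bounds in continuous time}

\subsection{Setting}

Let $S_t=-\sum_{i\le t}g_i$ and $V_t=\sum_{i\le t}\nu(g_i)$, where $\nu:\R^d\to\PSD$ follows one of two models.
\begin{itemize}
\item \emph{Scalar model.} Here $m=1$ and $\nu(g)=\norm{g}^2$. The norm is arbitrary, scaled so that $\norm{g}\ge\norm{g}_2$.
\item \emph{Matrix model.} Here $\R^d=\R^{m\times n}$, $\norm{\cdot}=\norm{\cdot}_2$ and $\nu(g)=gg^\top$. For $n=1$ this is the statistic of full-matrix \textsc{AdaGrad}.
\end{itemize}
In both models, $\tr\nu(g)=\norm{g}^2$ and $\nu(Ag)=A\nu(g)A$ for every symmetric $m\times m$ matrix $A$.

Fix a nonempty comparator set $\U\subseteq\X$ and a point $u_0\in\U$. A \emph{profile} is a function $R:\U\times\PSD\to\R$ that is continuous and nondecreasing in its second argument. Define the lsc function
\begin{equation}\label{eq:F}
F_R(V,S):=\sup_{u\in\U}\big[\inner{u}{S}-R(u,V)\big]\ \ge\ \inner{u_0}{S}-R(u_0,V).
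\end{equation}
Then (\ref{eq:goal}) says that the \emph{wealth} $-\sum_t\inner{g_t}{x_t}$ is at least $F_R(V_T,S_T)$.

A \emph{test martingale} is a process $X_t=\int_0^th_s\,dB_s$. Here $B$ is a one dimensional Brownian motion in some filtration, and $h$ is a bounded predictable $\R^d$-valued process that vanishes after a deterministic time. Its clock is $[X]_t=\int_0^t\nu(h_s)\,ds$. It has \emph{unit speed} if the filtration is that of $B$ and $\norm{h_t}=\one\{t\le\tau\}$ for a bounded stopping time $\tau$.

\begin{definition}
A profile $R$ is \emph{admissible} if every test martingale satisfies
\begin{equation}\label{eq:admissible}
\E F_R([X]_\infty,X_\infty)\le0.
\end{equation}
\end{definition}

Every profile achievable in CT is admissible. Indeed, suppose a CT learner guarantees $R$ against the gradient sum $-X$. Its wealth $\int_0^t\inner{x_s}{dX_s}$ is a local martingale that dominates $F_R([X]_t,X_t)$. By (\ref{eq:F}) the wealth is a supermartingale, which gives (\ref{eq:admissible}). Admissibility is all we will use, so further details of the CT game do not matter. It is also necessary in DT, as shown in Appendix~\ref{app:converse}.

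\begin{proposition}\label{prop:converse}
If a DT algorithm guarantees (\ref{eq:goal}) for some $G>0$, then $R$ is admissible.
\end{proposition}

\subsection{Analysis}

\begin{definition}
A \emph{CT potential} for $R$ is an lsc function $\Phi:\PSD\times\R^d\to(-\infty,\infty]$ such that, for all $V,S,z,h$,
\begin{itemize}
\item[(P1)] $\Phi\ge F_R$ and $\Phi(0,0)\le0$;
\item[(P2)] $\Phi(V,S+z)\le\Phi(V,S)+\sigma_\X(z)$;
\item[(P3)] $\E\,\Phi(V+\nu(h),S+Nh)\le\Phi(V,S)$.
\end{itemize}
\end{definition}

Condition (P2) encodes the domain and is vacuous when $\X=\R^d$. Condition (P3) says that $\Phi$ is a supersolution of the backward heat equation in every direction. In applications $\Phi$ is often known in closed form. In general we have the following.

\begin{lemma}\label{lem:potential}
If (\ref{eq:admissible}) holds for all unit speed test martingales, then $R$ has a CT potential. If each $R(u,\cdot)$ is concave, the potential can be taken jointly convex.
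\end{lemma}

\begin{proof}
Take finite sets $\{0\}\subseteq H_0\subseteq H_1\subseteq\cdots$ with dense union in $\R^d$. Let $\Phi_0=F_R$ and
\begin{equation*}
\Phi_{i+1}(V,S)=\max_{h\in H_i}\E\,\Phi_i(V+\nu(h),S+Nh).
\end{equation*}
These functions increase to a limit $\Phi$. Each is lsc, by Fatou's lemma and (\ref{eq:F}), so $\Phi$ is lsc. Property (P2) passes from $F_R$ to $\Phi$, and so does joint convexity. Monotone convergence gives (P3) for $h\in\bigcup_iH_i$, and Fatou's lemma extends it to all $h$.

Finally, start at $(0,0)$ and follow the maximizers for $i$ steps. Realize a step $h\ne0$ by running $B$ in the direction $h/\norm{h}$ for time $\norm{h}^2$. This gives a unit speed test martingale with $\Phi_i(0,0)=\E F_R([X]_\infty,X_\infty)\le0$.
\end{proof}

\section{Main result: Universal discretization}\label{sec:main}

For $\eps>0$, define the kernel
\begin{equation*}
\Theta(q,Z):=\eps\int_0^{1/(10G)}\frac{e^{-\lambda^2q}\cosh(\lambda\norm{Z}_2)-1}{\lambda^2}\,d\lambda,\qquad q\in\R,\ Z\in\R^d.
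\end{equation*}
It does not depend on $R$. Write $L_u=1+\log(1+\norm{u}_2/\eps)$. The next lemma is proved in Appendix~\ref{app:kernel}.

\begin{lemma}[Kernel]\label{lem:kernel}
The function $\Theta$ is smooth, jointly convex and nonincreasing in $q$, with $\Theta(0,0)=0$. Moreover:
\begin{itemize}
\item[(K1)] if $\norm{k}_2\le\kappa$ and $|a|\le4G\kappa$, then $\kappa^2\partial_1\Theta+\frac12\nabla^2\Theta[(a,k)]\le0$ everywhere;
\item[(K2)] for $q\ge0$ and all $u,Z\in\R^d$, $\ \Theta(q,Z)\ge\inner{u}{Z}-\eps\sqrt{\pi q}-5\norm{u}_2\big(\sqrt{qL_u}\vee10GL_u\big)$.
\end{itemize}
\end{lemma}

\subsection{Algorithm}

Let $\Phi$ be a CT potential. Given a compact set $\W\subset\PSD$ containing $0$, and a function $q$ that is smooth near $\W$, define
\begin{equation}\label{eq:Psi}
\Psi_{\W,q}(S):=\min_{W\in\W,\ Z\in\R^d}\Big[\Phi(W,S-Z)+\Theta(q(W),Z)\Big].
\end{equation}
Here $W$ is the clock of the CT potential and $Z$ is the part of $S$ diverted to the kernel. The \emph{prediction} of $\Psi_{\W,q}$ at $S$ is $x=\nabla_2\Theta(q(W^*),Z^*)$, where $(W^*,Z^*)$ is any minimizer. Note that $\Psi_{\W,q}$ can only decrease if we enlarge $\W$ or increase $q$.

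\begin{algorithm}[ht]
\caption{Universal discretization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A CT potential $\Phi$ and constants $G,\eps>0$.
\STATE Let $V_0=0$ and $S_0=0$.
\FOR{$t=1,2,\ldots$}
\STATE Let $\W_{t-1}=\{W:0\preceq W\preceq V_{t-1}\}$ and $q_{t-1}(W)=4G^2\log\det\big(I+\frac{V_{t-1}-W}{2G^2}\big)$.
\STATE Play the prediction $x_t$ of $\Psi_{\W_{t-1},q_{t-1}}$ at $S_{t-1}$.
\STATE Receive $g_t$. Let $V_t=V_{t-1}+\nu(g_t)$ and $S_t=S_{t-1}-g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\Phi$ is jointly convex, each round is a convex program. If $\Phi$ is radial and $m=1$, each round is a minimization over two real variables.

\begin{lemma}[Well-posedness]\label{lem:well}
The minimum in (\ref{eq:Psi}) is finite and attained, and the prediction lies in $\X$.
\end{lemma}

\begin{proof}
The objective is lsc, and it is finite at $(W,Z)=(0,S)$. It is coercive in $Z$ uniformly over $\W$, because $\Phi$ has the lower bound (\ref{eq:F}) while $\Theta$ grows superlinearly by (K2). Now compare $Z^*$ with $Z^*-rz$, use (P2), and let $r\downarrow0$. This gives $\inner{x}{z}\le\sigma_\X(z)$ for every $z$, so $x\in\X$.
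\end{proof}

\subsection{Analysis}

The following lemma replaces the potential-specific calculations of earlier work. Its hypotheses do not involve $\Phi$.

\begin{lemma}[Key lemma]\label{lem:key}
Let $y\in\R^d$, and let $\rho$ be a smooth function near $\W$. Suppose that for each $W\in\W$ there is a split $y=h+k$ with the following properties, where a dot denotes the derivative at $W$ in the direction $\nu(h)$:
\begin{itemize}
\item[(i)] $W+s\nu(h)\in\W$ for all small $s\ge0$;
\item[(ii)] $0\le\rho(W)\le2G\norm{k}$;
\item[(iii)] $\dot\rho\ge0$ and $\rho(W)+\dot q\ge\norm{k}^2$.
\end{itemize}
Then for every $S$, the prediction $x$ of $\Psi_{\W,q}$ at $S$ satisfies
\begin{equation*}
\Psi_{\W,q+\rho}(S+y)\le\Psi_{\W,q}(S)+\inner{x}{y}.
\end{equation*}
\end{lemma}

\begin{proof}
For $r\in[0,1]$ let $f(r)=\Psi_{\W,q+r^2\rho}(S+ry)$. This function is finite and lsc, since the objective is jointly lsc in $(r,W,Z)$ and uniformly coercive in $Z$. There are three steps.

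\emph{Step 1: it suffices to show that $f$ is concave.} Using $(W^*,Z^*+ry)$ as a candidate gives
\begin{equation*}
f(r)\le\Phi(W^*,S-Z^*)+\Theta\big(q(W^*)+r^2\rho(W^*),Z^*+ry\big)=f(0)+r\inner{x}{y}+O(r^2).
\end{equation*}
If $f$ is concave, then $f(1)-f(0)\le(f(r)-f(0))/r$. Letting $r\downarrow0$ proves the lemma.

\emph{Step 2: a test function for $\Phi$.} Suppose $f$ is not concave. Then on some interval $[r_1,r_2]$ it falls below its chord $l$. For small $\delta>0$, the function $f(r)-l(r)-\delta(r-r_1)(r-r_2)$ has a negative minimum on this interval, attained at an interior point $r_0$. Hence there is a quadratic $p$ with $p''=2\delta$, $p(r_0)=f(r_0)$, and $p\le f$ near $r_0$.

Let $(W,Z)$ attain $f(r_0)$, and let $y=h+k$ be the split at $W$. Put $P=S+r_0y-Z$ and $W_s=W+s\nu(h)$. By (i), the pair $(W_s,Z+bk)$ is a candidate for $f(r_0+b)$ when $s\ge0$ and $|b|$ are small. Therefore
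\begin{equation}\label{eq:touch}
\Phi(W_s,P+bh)\ \ge\ \varphi(s,b):=p(r_0+b)-\Theta\big(q(W_s)+(r_0+b)^2\rho(W_s),\,Z+bk\big),
\end{equation}
with equality at $(0,0)$. The function $\varphi$ is smooth.

\emph{Step 3: contradiction.} Take $b=\sqrt sN$. The event that $b$ leaves the range where (\ref{eq:touch}) holds has probability exponentially small in $1/s$, and on it we bound $\Phi$ from below by (\ref{eq:F}). Then (P3) and a Taylor expansion of $\varphi$ give
\begin{equation*}
\varphi(0,0)\ge\E\,\Phi(W_s,P+\sqrt sNh)\ge\varphi(0,0)+s\big(\partial_s\varphi+\tfrac12\partial_{bb}\varphi\big)(0,0)+o(s).
\end{equation*}
So $\partial_s\varphi+\frac12\partial_{bb}\varphi\le0$ at $(0,0)$. On the other hand, at this point
\begin{align*}
\partial_s\varphi+\tfrac12\partial_{bb}\varphi&=\delta-(\dot q+r_0^2\dot\rho+\rho)\,\partial_1\Theta-\tfrac12\nabla^2\Theta[(2r_0\rho,k)]\\
&\ge\delta-\norm{k}^2\partial_1\Theta-\tfrac12\nabla^2\Theta[(2r_0\rho,k)]\ \ge\ \delta.
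\end{align*}
The first inequality uses (iii) and $\partial_1\Theta\le0$. The second uses (ii) and (K1) with $\kappa=\norm{k}$. This is a contradiction.
\end{proof}

\begin{theorem}[Universal discretization]\label{thm:main}
Let $R$ be an admissible profile in either model, and let $\Lambda_T=\log\det(I+V_T/2G^2)$. With any CT potential for $R$, Algorithm~\ref{alg:main} plays in $\X$ and guarantees, for all $T$ and $u\in\U$,
\begin{equation*}
\reg_T(u)\le R(u,V_T)+4\eps G\sqrt{\Lambda_T}+10G\norm{u}_2\Big(\sqrt{\Lambda_TL_u}\vee5L_u\Big).
\end{equation*}
\end{theorem}

\begin{proof}
Rescale so that $G=1$. Fix $t$ and let $y=-g_t$. For $W\in\W_{t-1}$, put
\begin{equation*}
D=2I+V_{t-1}-W,\qquad\rho(W)=4\tr\big((D+I)^{-1}\nu(y)\big),\qquad k=2D^{-1}y,\qquad h=y-k.
\end{equation*}
We check the hypotheses of Lemma~\ref{lem:key} with $q=q_{t-1}$. Since $h=(V_{t-1}-W)D^{-1}y$, the range of $\nu(h)$ lies in the range of $V_{t-1}-W$. This gives (i). The Cauchy--Schwarz inequality gives (ii):
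\begin{equation*}
\rho(W)\le4\tr(D^{-1}\nu(y))\le4\sqrt{\tr(D^{-2}\nu(y))\,\tr\nu(y)}=2\norm{k}\norm{y}.
\end{equation*}
The function $\rho$ is nondecreasing in $W$, so $\dot\rho\ge0$. Also $\dot q=-4\tr(D^{-1}\nu(h))$, so $\rho+\dot q-\norm{k}^2=4\tr(\chi(D)\nu(y))$, where
\begin{equation}\label{eq:chi}
\chi(\xi):=\frac1{\xi+1}-\frac{(1-2/\xi)^2}{\xi}-\frac1{\xi^2}\ \ge\ \frac2{\xi^2}-\frac4{\xi^3}\ \ge\ 0\qquad\text{for }\xi\ge2.
\end{equation}
Here we used $1/(\xi+1)\ge1/\xi-1/\xi^2$. Since $D\succeq2I$, (iii) follows.

By concavity of $\log\det$ and $\nu(y)\preceq I$, on $\W_{t-1}$ we have
\begin{equation*}
q_t(W)-q_{t-1}(W)\ge4\tr\big((D+\nu(y))^{-1}\nu(y)\big)\ge\rho(W).
\end{equation*}
As $\W_t\supseteq\W_{t-1}$, Lemma~\ref{lem:key} yields
\begin{equation*}
\Psi_{\W_t,q_t}(S_t)\le\Psi_{\W_{t-1},q_{t-1}}(S_{t-1})-\inner{g_t}{x_t}.
\end{equation*}
The initial value is at most $\Phi(0,0)+\Theta(0,0)\le0$. Summing over $t$ gives $\reg_T(u)\le\inner{u}{S_T}-\Psi_{\W_T,q_T}(S_T)$. Finally, for every $W\in\W_T$ and every $Z$,
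\begin{equation*}
\Phi(W,S_T-Z)\ge\inner{u}{S_T-Z}-R(u,V_T),\qquad\Theta(q_T(W),Z)\ge\Theta(4\Lambda_T,Z).
\end{equation*}
Applying (K2) completes the proof.
\end{proof}

We give three applications.

\paragraph{Simultaneous adaptivity} Let $\erfi(x)=\int_0^xe^{s^2}ds$ and $\phi(V,r)=\eps\sqrt V\big(2\int_0^{r/\sqrt{2V}}\erfi(s)\,ds-1\big)$. This function solves the backward heat equation. Since $\partial_2\phi/r\le\partial_{22}\phi$, the function $\phi(V+\delta,\norm{S}_2)$ is a supersolution in every dimension, for each $\delta>0$. The conjugate bound in \cite[Section~3]{ZYCP}, with $\delta\downarrow0$, shows that
\begin{equation*}
R(u,V)=\eps\sqrt V+\norm{u}_2\sqrt{2V}\Big(1+\sqrt{\log\big(1+\norm{u}_2/(\sqrt2\eps)\big)}\Big)
\end{equation*}
is admissible. Theorem~\ref{thm:main} brings it to DT with the optimal leading constant $\sqrt2$ unchanged.

\paragraph{Full-matrix adaptivity} For $n=1$, mixing $e^{\inner{\lambda}{S}-\lambda^\top V\lambda/2}$ over a standard Gaussian $\lambda$ gives the classical potential $\eps\det(I+V)^{-1/2}e^{S^\top(I+V)^{-1}S/2}-\eps$. Let $w=\sqrt{u^\top(I+V)u}$. Since $\sup_z(wz-Ae^{z^2/2})\le w\sqrt{2\log(1+w/A)}$ for $A>0$, Theorem~\ref{thm:main} applies to
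\begin{equation*}
R(u,V)=\eps+w\sqrt{\log\det(I+V)+2\log(1+w/\eps)}.
\end{equation*}

\paragraph{Expert advice} Let $\X$ be the simplex, $d\ge2$ and $\nu(g)=\norm{g}_\infty^2$. The scaling $\norm{\cdot}\ge\norm{\cdot}_2$ was used only to apply (K1). Take as kernel the sum of $d$ one dimensional kernels $\Theta(q,Z_i)$ with $\eps=1/d$. It satisfies (K1) whenever $\norm{k}_\infty\le\kappa$. So every admissible expert bound, including quantile bounds, holds in DT up to $O(G\sqrt{\Lambda_T\log d}+G\log d)$.

\section{Main result: The optimal price of discretization}\label{sec:price}

We now take $\nu(g)=\norm{g}_2^2$ and comparators in the unit ball. Theorem~\ref{thm:main} gives a price of order $G\sqrt{\log(V_T/G^2)}$. The true price is exponentially smaller.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. In any dimension, let $\U$ lie in the Euclidean unit ball and let $R$ be admissible. Then a DT algorithm playing in $\X$ guarantees, for all $T$ and $u\in\U$,
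\begin{equation*}
\reg_T(u)\le R(u,V_T)+C\,G\,\LL(V_T/G^2).
\end{equation*}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d=1$ and $G=1$. For every sufficiently large $T$, there is an admissible profile $R$ on $\U=[0,1]$ with the following property. For every DT algorithm, even one playing in all of $\R$, there are $g_1,\ldots,g_T$ and $u\in\U$ such that
\begin{equation*}
\reg_T(u)\ge R(u,V_T)+\tfrac1{800}\log\log T.
\end{equation*}
\end{theorem}

Since $V_T\le T$ when $G=1$, the two orders match. With Proposition~\ref{prop:converse}, they characterize the achievable profiles up to an additive term of optimal order. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\paragraph{Proof sketch of Theorem~\ref{thm:upper}} Take $G=1$.
\begin{enumerate}
\item Let the CT clock run ahead of $V_t$ by $O(\sqrt{V_t\LL(V_t)})$. For a suitable $(\W,q)$, the key lemma then gives a constant additive term.
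\item Pay for this lead in CT. Call $[4^j,4^{j+1})$ the $j$-th epoch. Shrink a test martingale by a fraction of order $2^{-j}\sqrt{\log j}$ in epoch $j$. The cost there is about $\sqrt{\log j}\,a_j$, where $a_j$ is the correlation of the final comparator with the normalized increment of the epoch.
\item Bound $a_j$ by an exchange argument. An adversary can enlarge its moves in epoch $j$ and repay the variance cheaply four epochs later. This fails only if it stops in between, which has some probability $p_j$. Hence a nearly optimal adversary has $\sum_j|a_j|\lesssim\sum_jp_j\sqrt{\log(e/p_j)}$. Over $K$ epochs this is $O(\sqrt{\log K})$, so the total cost is $O(\log K)$.
\end{enumerate}
The lower bound makes the last step tight. It mixes $K$ well separated learning rates, and skewed gradients gain about $(\log K)/K$ against each.

\paragraph{The Euclidean ball} Let $\gamma=1.3069\ldots$ be the positive zero of $\phi(1,\cdot)$, and choose $\eps$ so that $\partial_2\phi(1,\gamma)=1$. Convexity gives $\phi(V,r)\ge r-\gamma\sqrt V$, so $\gamma\sqrt V$ is admissible on the unit ball. In every dimension we obtain
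\begin{equation*}
\sup_{\norm{u}_2\le1}\reg_T(u)\le\gamma\sqrt{V_T}+C\,G\,\LL(V_T/G^2).
\end{equation*}
The usual bound for adaptive gradient descent is $2\sqrt{2V_T}$. The constant $\gamma$, familiar from the two expert problem \cite{HLPR}, is optimal by Proposition~\ref{prop:converse} and scaling, because it is the best constant in $\E|B_\tau|\le\gamma\,\E\sqrt\tau$ \cite{Davis}.

\paragraph{A gradient adaptive version of Cover's theorem} Let $\psi:\R\to\R$ be convex and $1$-Lipschitz, with $\E\psi(\sqrt vN)\le0$. The profile $\psi^*(u)+\gamma\sqrt{(V-v)\vee0}$ on the domain of the conjugate $\psi^*$ is admissible. To see this, split a test martingale when its clock reaches $v$, and use convexity before that time and the previous example after it. So a learner on $[-1,1]$ has wealth at least $\psi(S_T)-C\,G\,\LL(v/G^2)$ whenever $V_T\le v$, however many rounds are played.

\paragraph{Matrix variance} In the matrix model the price must depend on $m$. Take $n=1$, $\U=[0,m^{-1/2}]^m$ and the profile $m^{-1/2}\sum_iR(\sqrt mu_i,V_{ii})$, with $R$ from Theorem~\ref{thm:lower} for horizon $\lfloor T/m\rfloor$. Running the random adversary of Appendix~\ref{app:lower} on each coordinate in turn gives a price of $\Omega(\sqrt m\log\log(T/m))$. Theorem~\ref{thm:main} gives $O(\sqrt{m\log T})$.

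\section{Extension: Unknown Lipschitz constant}\label{sec:lipschitz}

Suppose that before round $t$ we receive a bound $G_t\ge\norm{g_t}$, where $0<G_1\le G_2\le\cdots$. Run Algorithm~\ref{alg:main} with the current $G_t$. Raising $G_{t-1}$ to $G_t$ increases $q$, which lowers $\Psi$. It also removes part of the integral defining $\Theta$. The integrand is at least $-\lambda^{-2}$, so this raises $\Psi$ by at most $10\eps(G_t-G_{t-1})$. Hence Theorem~\ref{thm:main} holds with $G=G_T$ and an extra term $10\eps G_T$.

If $\X$ lies in the Euclidean unit ball, such bounds are not needed. Following Cutkosky \cite{Cutkosky}, let $G_t=\max_{i<t}\norm{g_i}$ and shrink $g_t$ to have norm at most $G_t$, playing arbitrarily while $G_t=0$. Shrinking can only lower $V_T$, and the removed parts have total norm at most $G:=\max_{t\le T}\norm{g_t}$. So Theorem~\ref{thm:main} holds with an extra term $(10\eps+2)G$.

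\section{Conclusion}

For regret bounds that depend on the comparator and the gradient variance, discretization can be done once for all potentials. For bounded comparators in Euclidean space, its worst case price is $\Theta(G\log\log(V_T/G^2))$. We have not determined the optimal price for unbounded comparators or matrix variance. Our reduction also takes a CT potential as given, and computing one for an arbitrary profile may be hard. Variances that depend on the learner's own decisions, as in \cite{KvE,FHPQW}, are a natural next target.

\newpage
\section*{Appendix}
\appendix

Appendices~\ref{app:converse} and~\ref{app:kernel} prove Proposition~\ref{prop:converse} and Lemma~\ref{lem:kernel}. Appendices~\ref{app:upper} and~\ref{app:lower} prove Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\section{Necessity of admissibility}\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
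As usual, the algorithm is taken to be measurable. Let $X=\int h\,dB$, with $h$ vanishing after time $t_0$. First suppose that $h$ is constant on the cells of a deterministic grid. On a refinement of the grid, feed the algorithm $g_i=-h\,\Delta_i$. Here $\Delta_i$ is the $i$-th increment of $B$, clipped symmetrically at a fixed level so that $\norm{g_i}\le G$. Feed zeros once $\sum_i\Delta_i^2$ exceeds $t_0+1$.

Let $(V,S)$ be the final state. The wealth is a martingale transform, and it is bounded below by (\ref{eq:F}). Its expectation is therefore at most $0$, so $\E F_R(V,S)\le0$. As the mesh tends to zero, $(V,S)\to([X]_\infty,X_\infty)$ in probability, with $V$ uniformly bounded and $\E S=0$. Fatou's lemma, applied to $F_R(V,S)-\inner{u_0}{S}$, gives (\ref{eq:admissible}). A general $h$ is an $L^2$ limit of uniformly bounded processes of this kind, and the same use of Fatou's lemma applies.
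\end{proof}

\section{Basics of the kernel}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $\theta_\lambda(q,Z)=e^{-\lambda^2q}\cosh(\lambda\norm{Z}_2)$. The integrand $(\theta_\lambda-1)/\lambda^2$ is entire in $(\lambda^2,q,\norm{Z}_2^2)$, so $\Theta$ is smooth. Each $\theta_\lambda$ is log-convex and nonincreasing in $q$, with $\theta_\lambda(0,0)=1$. This gives the first claims.

The gradient of $\cosh(\lambda\norm{Z}_2)$ has norm at most $\lambda\cosh(\lambda\norm{Z}_2)$, and its Hessian is at most $\lambda^2\cosh(\lambda\norm{Z}_2)I$. Under the hypotheses of (K1), this gives
\begin{equation*}
\kappa^2\partial_1\theta_\lambda+\tfrac12\nabla^2\theta_\lambda[(a,k)]\le\theta_\lambda\Big(-\lambda^2\kappa^2+\tfrac12(\lambda^2|a|+\lambda\kappa)^2\Big)\le\theta_\lambda\lambda^2\kappa^2\Big(-1+\tfrac12(1+4G\lambda)^2\Big).
\end{equation*}
The right side is nonpositive for $\lambda\le1/(10G)$, since $1.4^2<2$. This proves (K1).

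For (K2), write $L=L_u$, $w=\norm{u}_2$, $z=\norm{Z}_2$ and $\mu=\min\{\sqrt{L/q},1/(10G)\}$. We have
\begin{equation*}
\theta_\lambda-1=e^{-\lambda^2q}(\cosh(\lambda z)-1)-(1-e^{-\lambda^2q}).
\end{equation*}
Keep the first term only for $\lambda\in[\mu/2,\mu]$, and use $\int_0^\infty(1-e^{-\lambda^2q})\lambda^{-2}d\lambda=\sqrt{\pi q}$. This gives
\begin{equation*}
\Theta(q,Z)\ge\eps e^{-L}\mu^{-1}\big(\cosh(\mu z/2)-1\big)-\eps\sqrt{\pi q}.
\end{equation*}
The difference between $wz$ and the first term is largest at
\begin{equation*}
z^*=\frac2\mu\sinh^{-1}(2e^Lw/\eps)\le\frac2\mu\log(1+4e^Lw/\eps)\le\frac2\mu(\log4+2L-1)\le\frac{5L}\mu.
\end{equation*}
So this difference is at most $wz^*\le5w(\sqrt{qL}\vee10GL)$.
\end{proof}

\section{Analysis of the optimal upper bound}\label{app:upper}

Throughout this appendix, the norm is Euclidean, $m=1$, and $\U$ lies in the unit ball. Replacing $R$ by the admissible profile $R(u,G^2V)/G$, we may assume $G=1$. We use the kernel with $\eps=1$ and write $\ell_j=\log(j+3)$.

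\subsection{Letting the clock run ahead}

\begin{lemma}\label{lem:ahead}
Let $J_t=\lfloor\log_4(V_t\vee1)\rfloor$. If a profile $R'$ has a CT potential, then a DT algorithm playing in $\X$ guarantees
\begin{equation*}
\reg_T(u)\le R'\big(u,\ V_T+20\cdot2^{J_T}\sqrt{\ell_{J_T}}\big)+C.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\lambda_j=2^{-j-2}\sqrt{\ell_j}\le1/2$. The algorithm maintains three numbers $\lambda,\omega,b$. It plays the prediction of $\Psi_{\W,q}$ at $S_{t-1}$, where
\begin{equation*}
\W=[0,\omega],\qquad q(W)=b+4\log(1-z(W)),\qquad z(W)=\frac{e^{-\lambda(\omega-W)}}{1+2\lambda}.
\end{equation*}
Initially $\lambda=\lambda_0$, $\omega=0$, and $b$ is chosen so that $q(0)=0$. After round $t$ it makes two updates.
\begin{itemize}
\item[(a)] Add $(1+\lambda)\norm{g_t}^2$ to $\omega$.
\item[(b)] If $j:=J_t$ exceeds $J_{t-1}$, set $\lambda=\lambda_j$, add $2\ell_j/\lambda_j$ to $\omega$, and add $-4\log(1-(j+3)^{-2})$ to $b$.
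\end{itemize}

Consider a round with $y=-g_t$. Let $\xi=(1-z)/(\lambda z)$. This is decreasing in $W$, it equals $2$ at $W=\omega$, and $q'(W)=-4/\xi$. Take
\begin{equation*}
\rho=\frac{4\norm{y}^2}{\xi+1},\qquad k=\frac{2y}\xi,\qquad h=y-k.
\end{equation*}
Condition (i) of Lemma~\ref{lem:key} holds because $h=0$ at $W=\omega$. Condition (ii) holds because $\norm{y}\le1$. Condition (iii) holds because $\rho$ is nondecreasing in $W$ and $\rho+\dot q-\norm{k}^2=4\norm{y}^2\chi(\xi)\ge0$, by (\ref{eq:chi}).

Update (a) multiplies $z$ by $e^{-\lambda(1+\lambda)\norm{y}^2}\le(1-\lambda)^{\norm{y}^2}\le1-\lambda\norm{y}^2$. So it increases $q$ by at least $4\log(1+\norm{y}^2/\xi)\ge\rho$. After update (b), we have $z\le(j+3)^{-2}$ on the previous set $\W$. There the new $q$ is at least the previous $b$, which exceeds the previous $q$. Both updates enlarge $\W$.

By Lemma~\ref{lem:key}, the value $\Psi_{\W,q}(S_t)$ therefore changes by at most $-\inner{g_t}{x_t}$ in round $t$. Also $q\le b\le C$ at all times. As in Theorem~\ref{thm:main}, (P1) and (K2) give $\reg_T(u)\le R'(u,\omega)+C$ for the final $\omega$.

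At most $5\cdot4^j$ variance accrues while $\lambda=\lambda_j$. Hence
\begin{equation*}
\omega-V_T\le\sum_{j\le J_T}\big(5\cdot4^j\lambda_j+2\ell_j/\lambda_j\big)\le\sum_{j\le J_T}10\cdot2^j\sqrt{\ell_j}\le20\cdot2^{J_T}\sqrt{\ell_{J_T}}.\qedhere
\end{equation*}
\end{proof}

\subsection{Slowing the clock in continuous time}

Let $\kappa_j=20\cdot2^{-j}\sqrt{\ell_j}$, and fix an absolute constant $j_0$ with $\sum_{j\ge j_0}\kappa_j\le1/2$. Let $I_j=[4^j,4^{j+1})$. Define
\begin{equation*}
w(t)=\begin{cases}0,&t<4^{j_0},\\1-\kappa_j,&t\in I_j,\ j\ge j_0,\end{cases}\qquad\qquad\theta(t)=\int_0^tw(s)^2ds.
\end{equation*}

\begin{lemma}\label{lem:slow}
If $R$ is admissible, then $R'(u,V):=R(u,\theta(V))+C\,\LL(V)$ has a CT potential.
\end{lemma}

We need two standard facts. First, if a test martingale $Y$ has $[Y]_\infty\le v$, and $A$ is an event of probability $p$, then
\begin{equation}\label{eq:subgaussian}
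\E\big[\norm{Y_\infty}\one_A\big]\le p\sqrt{2v\log(2/p)}.
\end{equation}
Indeed, $\cosh(\lambda\norm{Y_t})e^{-\lambda^2[Y]_t/2}$ is a supermartingale by It\^o's formula. Jensen's inequality then gives $\lambda\,\E[\norm{Y_\infty}\mid A]\le\log(2/p)+\lambda^2v/2$, and we optimize over $\lambda$.

The second fact is enlargement of a filtration by one event \cite{Jacod}. Let $(\F_t)$ be the filtration of $B$, let $t_1<t_2$, and let $A\in\F_{t_2}$. Write $\pi_t=\Prob(A\mid\F_t)=p+\int_0^t\eta_s\,dB_s$, and put
\begin{equation}\label{eq:drift}
\beta_t=\one\{t_1<t\le t_2\}\,\eta_t\Big(\frac{\one_A}{\pi_t}-\frac{\one_{A^c}}{1-\pi_t}\Big),
\end{equation}
with $0/0=0$. Then $B'_t=B_t-\int_0^t\beta_s\,ds$ is a Brownian motion in the filtration obtained by revealing $A$ at time $t_1$. This is Girsanov's theorem under $\Prob(\cdot\mid A)$ and $\Prob(\cdot\mid A^c)$. Conditioning on $\F_t$, then using It\^o's isometry and (\ref{eq:subgaussian}), we get
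\begin{equation}\label{eq:driftbound}
\E\Big[\one_{A^c}\int|\beta_t|\,dt\Big]\le\E\int_{t_1}^{t_2}|\eta_t|\,dt=\E\Big[\one_A\int_{t_1}^{t_2}\sign(\eta_t)\,dB_t\Big]\le p\sqrt{2t_2\log(2/p)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $X=\int h\,dB$ have unit speed, with stopping time $\tau$. By Lemma~\ref{lem:potential}, it suffices to show
\begin{equation}\label{eq:slowgoal}
\E F_R(\theta(\tau),X_\infty)\le C\,\E\,\LL(\tau).
\end{equation}

\emph{Step 1: linearization.} Admissibility gives $F_R(0,0)\le0$, so $R\ge0$ and $F_R(V,S)\le\norm{S}$. A supremum of continuous functions on a separable metric space equals the supremum of a countable subfamily. So there is a random comparator $u$ with
\begin{equation}\label{eq:select}
F_R(\theta(\tau),X_\infty)\le\inner{u}{X_\infty}-R(u,\theta(\tau))+1.
\end{equation}
By (\ref{eq:F}), $R(u,\theta(\tau))$ is integrable. Let $X^\circ=\int w(t)\,dX_t$, whose final clock is $\theta(\tau)$, and define
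\begin{equation*}
\Gamma=\E R(u,\theta(\tau))-\E\inner{u}{X^\circ_\infty}.
\end{equation*}
Let $X'$ be any test martingale on the same probability space, in any filtration, with $[X']_\infty\le\theta(\tau)$. Admissibility and monotonicity of $R$ give
\begin{equation}\label{eq:gap}
\E\inner{u}{X'_\infty-X^\circ_\infty}\le\Gamma.
\end{equation}
In particular $\Gamma\ge0$. Let $Y_j=X_{4^{j+1}}-X_{4^j}$ and $a_j=2^{-j}\E\inner{u}{Y_j}$. Only finitely many $a_j$ are nonzero. Since $X_\infty-X^\circ_\infty=X_{4^{j_0}}+\sum_{j\ge j_0}\kappa_jY_j$, (\ref{eq:select}) gives
\begin{equation}\label{eq:Sigma}
\E F_R(\theta(\tau),X_\infty)\le1+2^{j_0}+\Sigma-\Gamma,\qquad\Sigma:=\sum_{j\ge j_0}20\sqrt{\ell_j}\,|a_j|.
\end{equation}

\emph{Step 2: exchange.} Fix $j\ge j_0$. Let $t_1=4^j$, $t_2=4^{j+5}$, $A_j=\{t_1<\tau<t_2\}$ and $p_j=\Prob(A_j)$. Define
\begin{equation*}
\tilde w=w+\sign(a_j)\one_{I_j}-\tfrac3{128}\one_{I_{j+4}},
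\end{equation*}
so that $|\tilde w|\le2$. On $I_j$ we have $\tilde w^2-w^2\le3$, which adds at most $9\cdot4^j$ to the clock. On $I_{j+4}$ we have $w\ge1/2$ and so $w^2-\tilde w^2\ge3/256$, which saves at least $9\cdot4^j$. Hence $\int_0^t\tilde w^2\le\theta(t)$ for every $t\notin(t_1,t_2)$.

Reveal $A_j$ at time $t_1$, and let $B'$ and $\beta$ be as in (\ref{eq:drift}). Let $\tau'=t_1$ on $A_j$ and $\tau'=\tau$ otherwise. This is a stopping time of the enlarged filtration. So $X'_t=\int_0^{t\wedge\tau'}\tilde w(s)h_s\,dB'_s$ is a test martingale, and $[X']_\infty\le\theta(\tau)$. Its final value is
\begin{equation*}
X'_\infty=X^\circ_\infty+\sign(a_j)Y_j-\tfrac3{128}Y_{j+4}-\one_{A_j}\int_{t_1}^{t_2}\tilde w\,dX-\one_{A_j^c}\int_{t_1}^{t_2}\tilde w(t)h_t\beta_t\,dt.
\end{equation*}
By (\ref{eq:subgaussian}) and (\ref{eq:driftbound}), the last two terms have expected norm at most $C2^jp_j\sqrt{\log(e/p_j)}$. Insert $X'$ into (\ref{eq:gap}), use $\norm{u}\le1$, and divide by $2^j$. This gives
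\begin{equation}\label{eq:exchange}
|a_j|\le\tfrac38|a_{j+4}|+2^{-j}\Gamma+Cp_j\sqrt{\log(e/p_j)}.
\end{equation}

\emph{Step 3: summation.} The function $p\sqrt{\log(e/p)}$ increases on $[0,1]$, and $\log(e/p)\le4\ell_j$ for $p\ge(j+3)^{-3}$. Hence
\begin{equation*}
\sqrt{\ell_j}\,p_j\sqrt{\log(e/p_j)}\le2\ell_j\big(p_j+(j+3)^{-3}\big).
\end{equation*}
Each outcome belongs to at most five events $A_j$, and $\ell_j\le C\,\LL(\tau)$ on $A_j$. So these terms sum to at most $C\,\E\,\LL(\tau)$.

Multiply (\ref{eq:exchange}) by $20\sqrt{\ell_j}$ and sum over $j\ge j_0$. Since $\ell_j\le\ell_{j+4}$ and $\sum_{j\ge j_0}\kappa_j\le1/2$,
\begin{equation*}
\Sigma\le\tfrac38\Sigma+\tfrac12\Gamma+C\,\E\,\LL(\tau).
\end{equation*}
Thus $\Sigma\le\Gamma+C\,\E\,\LL(\tau)$. With (\ref{eq:Sigma}) and $\LL\ge1$, this proves (\ref{eq:slowgoal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
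Apply Lemma~\ref{lem:ahead} to the profile $R'$ of Lemma~\ref{lem:slow}. With $J=J_T$ and $\omega=V_T+20\cdot2^J\sqrt{\ell_J}$, we get
\begin{equation*}
\reg_T(u)\le R(u,\theta(\omega))+C\,\LL(\omega).
\end{equation*}
Since $\LL(\omega)\le C\,\LL(V_T)$, it remains to show $\theta(\omega)\le V_T$. This is clear if $\omega\le4^{j_0}$, as then $\theta(\omega)=0$. Otherwise there are two cases.
\begin{itemize}
\item If $J\le j_0$, then $\omega-\theta(\omega)\ge4^{j_0}\ge4^{j_0}\kappa_{j_0}\ge20\cdot2^J\sqrt{\ell_J}$.
\item If $J>j_0$, then $I_{J-1}\subset[0,\omega]$, and $1-w^2\ge\kappa_{J-1}$ on $I_{J-1}$. Hence $\omega-\theta(\omega)\ge30\cdot2^J\sqrt{\ell_{J-1}}\ge20\cdot2^J\sqrt{\ell_J}$.\qedhere
\end{itemize}
\end{proof}

\section{Analysis of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For an integer $K$ and $1\le j\le K$, let $\lambda_j=K^{-3j}$ and $T_j=\lceil\lambda_j^{-2}\log K\rceil$. Take the largest $K$ with $T_K\le T$. For large $T$, the integer $K$ is large and $\log\log T\le2\log K$.

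\emph{Step 1: the profile.} Define
\begin{equation*}
M_j(V,S)=e^{\lambda_jS-\lambda_j^2V/2},\qquad\phi=\frac1{14K}\sum_{j=1}^K\frac{M_j-1}{\lambda_j},\qquad R(u,V)=\sup_{S\in\R}\big[uS-\phi(V,S)\big].
\end{equation*}
For $u\in[0,1]$, the function $R(u,\cdot)$ is finite, nondecreasing and concave on all of $\R$, hence continuous. We have $F_R\le\phi$, and $\phi([X]_t,X_t)$ is a mean zero martingale for every test martingale $X$. So $R$ is admissible. In fact, predicting $\partial_2\phi$ achieves it in CT. Moreover, $F_R=\phi$ wherever $\partial_2\phi\le1$, that is, wherever $\sum_jM_j\le14K$.

\emph{Step 2: the adversary.} Let $y_1,y_2,\ldots$ be independent, equal to $1/2$ with probability $2/3$ and to $-1$ otherwise. Then $\E y=0$, $\E y^2=1/2$ and $\E y^3=-1/4$. Let
\begin{equation*}
M_j(t)=\prod_{i\le t}e^{\lambda_jy_i-\lambda_j^2y_i^2/2},\qquad\tau=T\wedge\min\Big\{t:\sum_jM_j(t)\ge7K\Big\}.
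\end{equation*}
The adversary plays $g_t=-y_t\one\{t\le\tau\}$. One step at most doubles each $M_j$, so $\sum_jM_j(\tau)\le14K$. Every learner has expected loss zero. Therefore
\begin{equation}\label{eq:excess}
\E\max_{u\in[0,1]}\big[\reg_T(u)-R(u,V_T)\big]=\E\,\phi(V_T,S_T)=\frac1{14K}\sum_{j=1}^K\frac{\E M_j(\tau)-1}{\lambda_j}.
\end{equation}

Since $e^{x-x^2/2}=1+x-x^3/3+O(x^4)$, we have $\mu_j:=\E M_j(1)\ge1+\lambda_j^3/13$ for large $K$. Let $\Prob_j$ be the law with density $M_j(T)/\mu_j^T$, under which the $y_t$ are still independent and identically distributed. Then
\begin{equation}\label{eq:gain}
\E M_j(\tau)-1=(\mu_j-1)\sum_{t=0}^{T-1}\mu_j^t\,\Prob_j(\tau>t)\ge\frac{\lambda_j^3}{13}\,T_j\,\Prob_j(\tau\ge T_j).
\end{equation}

\emph{Step 3: $\Prob_j(\tau\ge T_j)\ge1/2$.} Let $\alpha=1-1/K$. We have $\E_jy=\lambda_j/2+O(\lambda_j^2)$ and $\E_jy^2=1/2+O(\lambda_j)$. Also
\begin{equation*}
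e^{\alpha(x-x^2/2)}=1+\alpha x-\tfrac12\alpha(1-\alpha)x^2+O(|x|^3).
\end{equation*}
As $\lambda_i\le K^{-3}$, it follows that for large $K$ and all $i,j$,
\begin{equation*}
\E_jM_i(1)^\alpha\le1+0.6\lambda_i\lambda_j-\frac{\lambda_i^2}{5K}.
\end{equation*}
For $i<j$ the right side is at most $1$, so optional stopping gives $\E_jM_i(\tau\wedge T_j)^\alpha\le1$. For $i\ge j$, optional stopping gives the bound $\exp(0.6\lambda_i\lambda_jT_j)$. This is at most $K$ for $i=j$, and at most $2$ for $i>j$. Hence
\begin{equation*}
\E_j\sum_iM_i(\tau\wedge T_j)^\alpha\le3K.
\end{equation*}
On the event $\{\tau<T_j\}$, we have $\sum_iM_i(\tau)^\alpha\ge(\sum_iM_i(\tau))^\alpha\ge(7K)^\alpha\ge6K$. Markov's inequality proves the claim.

Combining Step 3 with (\ref{eq:gain}), the expectation in (\ref{eq:excess}) is at least
\begin{equation*}
\frac1{14K}\sum_{j=1}^K\frac{\lambda_j^2T_j}{26}\ge\frac{\log K}{364}\ge\frac{\log\log T}{800}.
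\end{equation*}
Some realization of the gradients attains at least this value.
\end{proof}

\end{document}
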